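# Collusion-Proof Mechanisms for Influential Agent Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** A planner wants to select an agent of large progeny in a network whose agents may hide their out-edges. Incentive compatible mechanisms achieve a constant fraction of the optimum, but under the known ones a candidate can profit by paying a rival's follower to hide an edge. We ask what it costs to prevent such deals. A mechanism, which may select nobody, is *collusion-proof* if no set of agents can raise its total selection probability by hiding edges. On directed acyclic graphs with $n$ agents, we show that the best approximation ratio of such a mechanism is $\Omega(\log n/n)$ and $O(\log^2 n\log\log n/n)$. The uniform lottery can therefore be beaten, but only by a polylogarithmic factor. On forests, the best ratio is $\Theta(n^{-1/2})$. If only pairs can collude, the best ratio on forests is $n^{-1/4}$ up to logarithmic factors.

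## 1 Introduction

Referral programs and citation networks often reward the participant with the most direct and indirect followers, that is, with the largest *progeny*. If the participants report the links themselves, one of them may conceal whom she follows in order to overtake that person. Babichenko et al. [3] gave incentive compatible mechanisms for this problem with a constant approximation ratio on forests. Zhang et al. [10] introduced the model in which agents can hide edges but cannot invent them. Their Geometric Mechanism has ratio $1/2$ on all directed acyclic graphs (DAGs), and Zhao et al. [11] raised the ratio to $1/(1+\ln 2)$.

The mechanisms of [10, 11] only select agents who can make themselves look best. Everyone else has probability zero whatever she reports, although her report can decide the winner. A runner-up can therefore buy her silence for an arbitrarily small price.

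We ask how much influence can be guaranteed when agents can pay each other. To our knowledge this question has not been studied. The restriction to hiding gives the planner a useful tool: she can reward each reported edge with selection probability, and nobody can collect the reward with a false edge. The difficulty is that the rewards and the prize come from the same unit of probability. Moreover, a reward that one agent can take away from another is itself a reason for a bribe.

### 1.1 Our Contributions

The table gives our bounds on the best approximation ratio for $n$ agents. As in [10], a mechanism may select nobody. The mechanisms in the first column only need to be defined on forests.

| Who can make side payments | Forests | DAGs |
|---|---|---|
| Any set of agents | $\Theta(n^{-1/2})$ | $\Omega\big(\frac{\log n}{n}\big)$ and $O\big(\frac{\log^2 n\log\log n}{n}\big)$ |
| Any pair of agents | $\Omega\big(\frac{n^{-1/4}}{\log^2 n}\big)$ and $O\big((\frac{\log n}{n})^{1/4}\big)$ | $\Omega\big(\frac{\log n}{n}\big)$ and $O\big((\frac{\log n}{n})^{1/3}\big)$ |

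The exponent of $n$ is thus determined in three of the four cases. It remains open for pairs on DAGs.

Our main result is the upper bound for arbitrary coalitions on DAGs. It holds even when all in-degrees and out-degrees are at most two. None of our upper bounds assumes fairness or symmetry. The loss comes from the side payments: without them, a ratio arbitrarily close to $1/2$ is attainable against all coalitions (Observation 2).

### 1.2 Other Related Work

**Without side payments.** Selection by in-degree has been studied extensively [1, 4]; see [8] for a survey. The result closest to ours is that of Alon et al. [1], who showed that a group-strategyproof mechanism selecting one agent by in-degree has ratio at most $1/(n-1)$. In their proof two agents invent a cycle, which is impossible in our model.

**With side payments.** Schummer [9] studied rules under which no agent can profitably bribe another to misreport. Goldberg and Hartline [5] studied mechanisms under which no coalition can increase its total utility. We apply their notions to selection. Their characterizations leave essentially only constant rules or posted prices, while Mihalák et al. [7] found nontrivial bribeproof mechanisms on two-value domains. These works concern reported valuations and a planner who uses money.

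## 2 The Model

We use the model of [10]. The agents $N=\{1,\dots,n\}$, $n\ge2$, are the nodes of a DAG $G$, where an edge $(i,j)$ means that $i$ follows $j$. Let $P_j$ be the set of agents with a path to $j$, including $j$. Write $p_j=|P_j|$ for her progeny and $p^*=\max_j p_j$. A *forest* is a DAG with all out-degrees at most one. In a forest, the direct followers of $j$ are her *children*. Logarithms written $\log$ have base two.

A *selection mechanism* assigns to each reported graph probabilities $x_i(G)\ge0$ with $\sum_i x_i(G)\le1$. Its domain is the family of DAGs or the family of forests. We write
$$x_S=\sum_{i\in S}x_i,\qquad \mathbb E[p]=\sum_i x_ip_i,\qquad R(G)=\mathbb E[p]/p^*.$$
The *approximation ratio* is the minimum of $R(G)$ over the $n$-agent graphs in the domain. The *uniform lottery* $x_i=1/n$ has ratio between $1/n$ and $2/n$, where the upper estimate comes from a star.

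**Definition 1.** A mechanism is *collusion-proof* if $x_S(G)\ge x_S(G')$ whenever $S\subseteq N$ and $G'$ is obtained from $G$ by deleting some out-edges of members of $S$. It is *pair-proof* if this holds whenever $|S|\le2$.

The case $|S|=1$ is incentive compatibility. If agents are risk-neutral and value the prize equally, a violation is exactly a deviation that benefits all members of $S$ after suitable side payments. Both properties are preserved by mixing mechanisms with weights that do not depend on the reports.

An agent is *influential* if she has the largest progeny once her out-edges are deleted, with ties going to the smaller index. A *root mechanism* selects only influential agents [10]. The single-agent mechanisms of [10, 11] are of this kind.

**Example 1.** Let $n\ge4$, and let the only edges be $(3,1)$ and $(4,2)$. Only agent 1 is influential, so a root mechanism has $x_2+x_3=0$. If agent 3 hides her edge, only agent 2 is influential. A pair-proof root mechanism must then select nobody, so its ratio is zero.

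We record three observations.

**Observation 1.** *A mechanism is collusion-proof if and only if adding a single out-edge of an agent $i$, within the domain, never decreases $x_S$ for any $S\ni i$. The same holds for pair-proofness with $|S|\le2$.*

*Proof.* Restore the hidden edges one at a time. ∎

**Observation 2.** *For every $\varepsilon\in(0,1)$ there is a mechanism on DAGs with ratio at least $(1-\varepsilon)/2$ under which every deviation strictly lowers the probability of some agent who hides an edge.*

*Proof.* Always selecting the influential agent of smallest progeny is incentive compatible and has ratio at least $1/2$ [11, Theorems 1 and 2 with $\beta=1$]. Use this rule with probability $1-\varepsilon$, and give each agent a further $\varepsilon/n^2$ per reported out-edge. A lone deviator gains nothing from the first part and loses in the second. If several agents hide edges, one of them is not chosen by the first part after the deviation, and she loses. ∎

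**Observation 3.** *A collusion-proof mechanism that always selects someone has ratio at most $2/n$, even on forests.*

*Proof.* Choose $j$ with $x_j\le1/n$ in the empty graph. Definition 1 with $S=N\setminus\{j\}$ gives $x_j\le1/n$ in the star centered at $j$. There $\mathbb E[p]\le2$ and $p^*=n$. ∎

Our collusion-proof mechanisms must therefore sometimes select agents who are not influential, and sometimes nobody.

## 3 Mechanisms

### 3.1 Search Mechanism

The first mechanism works on all DAGs. It follows edges from a random agent, as the Two Path Mechanism [2] does, and uses geometrically decreasing probabilities, as in [10].

> **Search Mechanism**
>
> 1. Choose an agent $u$ uniformly at random, mark her and put her in a queue.
> 2. If the queue is empty, select nobody. Otherwise remove its first agent $i$. Let $d$ be the number of her unmarked out-neighbors. Mark them and append them in order of index.
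> 3. Toss a fair coin until it shows heads, at most $d+2$ times.
>    - If heads occurs in the first $d+1$ tosses, select $i$ and stop.
>    - If heads occurs at toss $d+2$, select nobody and stop.
>    - If heads does not occur, return to Step 2.

The last toss holds probability in reserve. If $i$ reveals one more agent, she receives the reserve, and it covers everything that later agents could lose.

**Example 2.** Let the edges be $(1,2),(1,3),(2,4)$, and condition on $u=1$. Agents 2 and 3 receive $3/64$ and $1/256$. If agent 2 hides her edge, they receive $1/32$ and $1/128$. Agent 3 gains $1/256$, which cannot compensate agent 2 for her loss of $1/64$.

**Theorem 1.** *On DAGs, the equal mixture of the Search Mechanism and the uniform lottery is collusion-proof and has ratio at least $\log n/(12n)$.*

*Proof.* **Collusion-proofness.** Fix $u$, add an edge $(i,j)$, and let $S\ni i$. Nothing changes if $u$ does not reach $i$, or if $j$ is already marked at $i$'s turn. Otherwise $i$'s count rises from $d$ to $d+1$, and the two runs have the same outcomes before her toss $d+2$. Condition on reaching this toss. Without the edge, heads selects nobody, so $S$ wins with probability at most $1/2$. With the edge, heads selects $i$, so $S$ wins with probability at least $1/2$. Now apply Observation 1.

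**Ratio.** Let $p_z=p^*$, and let $m_u$ be the number of agents reachable from $u$, including $u$. The uniform lottery has expected progeny $\frac1n\sum_jp_j=\frac1n\sum_um_u$. A search from $u$ uses at most $3m_u$ tosses, so for $u\in P_z$ it selects $z$ with probability at least $8^{-m_u}$. Hence
$$\mathbb E[p]\ge\frac1{2n}\sum_{u\in P_z}\big(m_u+8^{-m_u}p^*\big)\ge\frac{p^*\log_8p^*}{2n},$$
where we used $8^y\ge y$ for $y=\log_8p^*-m_u$. This proves the claim if $p^*\ge\sqrt n$. Otherwise the lottery alone gives $R\ge1/(2\sqrt n)\ge\log n/(12n)$. ∎

### 3.2 Branch Mechanism

On forests we can do much better with a rule under which a new edge hurts nobody. Let $w_j$ be $p_j$ minus the largest progeny of a child of $j$, with $w_j=1$ if she has no child. Comparing an agent with her largest child is an idea from [3].

> **Branch Mechanism with threshold $T>0$**
>
> Set $x_j=\min\{w_j,T\}/(3n)$ if $p_j\ge T$, and $x_j=0$ otherwise.

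**Lemma 1.** *On forests, this is a valid collusion-proof mechanism. If $p^*\ge2T$, then $\mathbb E[p]\ge T^2/(3n)$.*

*Proof.* Call $j$ *heavy* if $p_j\ge T$. The heavy agents without a heavy child have disjoint sets $P_j$, so there are at most $n/T$ of them. They are the leaves of the forest of heavy agents, so at most $n/T$ heavy agents have two or more heavy children. These two groups contribute at most $2n$ to the sum of $\min\{w_j,T\}$ over heavy agents.

If $j$ has exactly one heavy child, then $w_j$ counts the agents whose path toward the root first meets a heavy agent at $j$. These sets are disjoint, so this group contributes at most $n$. Thus $\sum_jx_j\le1$.

The number $w_j-1$ is the sum of the children's progenies with a largest term omitted. Adding an edge therefore decreases no $w_j$, no $p_j$ and no $x_j$. This gives collusion-proofness.

Finally, start at an agent of progeny $p^*$ and move to a largest child as long as that child is heavy. The values $w_j$ on this path telescope to more than $p^*-T\ge T$. Its agents therefore receive total probability at least $T/(3n)$, and each has progeny at least $T$. ∎

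**Theorem 2.** *On forests, there is a collusion-proof mechanism with ratio at least $1/(48\sqrt n)$.*

*Proof.* Run the uniform lottery with probability $1/2$. For each integer $s\ge0$, run the Branch Mechanism with $T_s=2^s\sqrt n$ with probability $2^{-s-2}$.

If $p^*<2\sqrt n$, the lottery gives $R\ge1/(4\sqrt n)$. Otherwise some $s$ satisfies $p^*/4<T_s\le p^*/2$, and Lemma 1 gives
$$\mathbb E[p]\ge2^{-s-2}\,\frac{T_s^2}{3n}=\frac{T_s}{12\sqrt n}\ge\frac{p^*}{48\sqrt n}.\qquad∎$$

### 3.3 Ball Mechanism

If only pairs collude, an agent's reward for an edge need only cover the largest loss that the edge causes to one other agent. This lets us divide the prize among the strong candidates, even when there are few of them.

Let $\tau=\lceil\log n\rceil$. The *ball of radius $h$* at $j$ is the set of agents with a path of at most $h$ edges to $j$, including $j$. It has at least $\min\{p_j,h\}$ members.

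> **Ball Mechanism with positive integer parameters $(h,B)$**
>
> 1. Let $b_j$ be the size of the ball of radius $h$ at $j$. Let $a_{ij}$ be the number of its members whose path to $j$ uses the out-edge of $i$.
> 2. Compute
> $$\varphi_j=\min\{1,b_j/B\}^{\tau},\qquad D_i=\sum_j\varphi_j\frac{a_{ij}}{b_j},\qquad W=6\tau h+\sum_j\varphi_j.$$
> 3. Set
> $$x_i=\frac{\varphi_i}{2W}+\frac{4\tau D_i}{W^2}.$$

The first term is the prize for having a large ball. The second rewards an agent for her contribution to the balls of others.

**Lemma 2.** *On forests, this is a valid pair-proof mechanism, and*
$$\mathbb E[p]\ge\min\Big\{\frac B{16},\ \frac1{24\tau h}\sum_{j:\,b_j\ge B}p_j\Big\}.$$

*Proof.* **Validity.** Put $\Phi=\sum_j\varphi_j$. Since $\sum_ia_{ij}\le hb_j$, we have $\sum_iD_i\le h\Phi$. Also $W^2\ge24\tau h\Phi$. Thus $\sum_ix_i\le\frac12+\frac16$.

**Pair-proofness.** Add an out-edge of $i$, and mark the new values with primes. Let $S=\{i\}$ or $S=\{i,k\}$, and write $D_S$ and $\varphi_S$ for sums over $S$. Both graphs are forests, so $i$ had no out-edge and $D_i=0$. At most $h$ agents $j$ have $a_{kj}>0$, so $D_S\le h$.

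Put $\Delta_j=\varphi'_j-\varphi_j\ge0$ and $\Delta=\sum_j\Delta_j=W'-W$. At most $h$ balls change, so $\Delta\le h$ and $W'\le2W$.

Fix $j$ and let $\delta=a'_{ij}/b'_j$. Then $b_j=(1-\delta)b'_j$, so
$$\varphi_j\ge(1-\delta)^\tau\varphi'_j\ge(1-\tau\delta)\varphi'_j.$$
It follows that $\varphi'_j\delta\ge\Delta_j/\tau$. Let $\alpha=a_{kj}/b_j\in[0,1]$, with $\alpha=0$ if $S=\{i\}$. Since $a'_{kj}\ge a_{kj}$, the contribution of $j$ to $D_S$ increases by at least
$$\varphi'_j\delta+\varphi'_j\alpha(1-\delta)-\varphi_j\alpha=(1-\alpha)\varphi'_j\delta+\alpha\Delta_j\ge\Delta_j/\tau.$$
Summing over $j$ gives $D'_S\ge D_S+\Delta/\tau$. Using also $\varphi'_S\ge\varphi_S$ and $\varphi_S\le2$, we obtain
$$x'_S-x_S\ge\frac{\Delta}{W'^2}\Big(4-\frac{\varphi_SW'}{2W}-\frac{4\tau D_S(W+W')}{W^2}\Big)\ge\frac{\Delta}{W'^2}\Big(4-2-\frac{12\tau h}{W}\Big)\ge0.$$
Observation 1 applies.

**Expected progeny.** If $\Phi<6\tau h$, every $j$ with $b_j\ge B$ has $x_j\ge1/(24\tau h)$. Suppose instead that $\Phi\ge6\tau h$, so that $W\le2\Phi$. The agents with $b_j<B/2$ contribute at most $n2^{-\tau}\le1\le\Phi/2$ to $\Phi$. The remaining agents therefore receive total probability at least $1/8$, and each has progeny at least $B/2$. ∎

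**Theorem 3.** *On forests, there is a pair-proof mechanism with ratio $\Omega(n^{-1/4}/\log^2n)$.*

*Proof.* Let $\rho$ be the power of two with $n^{1/4}\le\rho<2n^{1/4}$. Draw $L$ uniformly from the powers of two in $[1,n]$, and proceed as follows.

- If $L\le\rho$, run the uniform lottery.
- If $L\ge\rho^3$, run the Branch Mechanism with $T=L/2$.
- Otherwise put $B=L/\rho$, and run the Ball Mechanism with parameters $(B,B)$ or $(2\rho,B/2)$, each with probability $1/2$.

This mixture is pair-proof. With probability at least $1/(\tau+1)$ we have $L\le p^*<2L$. It suffices to show that for this $L$ the expected progeny is at least $L/(96\tau\rho)$.

In the first case it is at least $1\ge L/\rho$. In the second, Lemma 1 gives $L^2/(12n)\ge L/(12\rho)$. In the third case $2\le B\le\rho^2$, and we show that one of the two Ball Mechanisms gives at least $B/(48\tau)$.

Call $j$ *heavy* if $p_j\ge B$ and *light* otherwise. A heavy agent has at least $B$ members in her ball of radius $B$. Hence, if $\sum_{j\text{ heavy}}p_j\ge B^2/2$, Lemma 2 with parameters $(B,B)$ gives the claim.

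Otherwise this sum is less than $B^2/2\le L\rho/2$. Let $p_z=p^*$. For $u\in P_z$, let $\eta(u)$ count the heavy agents on the path from $u$ to $z$, ends included. Then
$$\sum_{u\in P_z}\eta(u)\le\sum_{j\text{ heavy}}p_j<L\rho/2,$$
so the set $U=\{u\in P_z:\eta(u)\le\rho\}$ has at least $L/2$ members.

Every heavy member of $U$ is within distance $\rho$ of $z$. The light members split into disjoint sets $P_v$, where $v$ is a light child of a heavy agent and is within distance $\rho$ of $z$. Since $p_v<\rho^2$, the ball of radius $\rho$ at $v$ has at least $\min\{p_v,\rho\}\ge p_v/\rho$ members. The ball of radius $2\rho$ at $z$ therefore has at least $|U|/\rho\ge B/2$ members. Lemma 2 with parameters $(2\rho,B/2)$ gives expected progeny at least
$$\min\Big\{\frac B{32},\frac{L}{48\tau\rho}\Big\}=\frac B{48\tau}.\qquad∎$$

## 4 Upper Bounds and Related Discussions

### 4.1 Upper Bounds

Against arbitrary coalitions, we repeatedly split a part of the network into two symmetric halves. We keep the half with less probability and break up the other, using agents who have little to lose. The following lemma tracks the probability that remains.

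**Lemma 3.** *Fix a collusion-proof mechanism, sets $A_0\supseteq\dots\supseteq A_h$ and graphs $G_0,\dots,G_h$. Suppose that for each $t<h$, the graph $G_{t+1}$ is obtained from $G_t$ by deleting the out-edges of a set $Q_t\subseteq A_t\setminus A_{t+1}$, and that for some $\varepsilon_t\ge0$,*
$$x_{A_{t+1}\cup Q_t}(G_t)\le\frac{1+\varepsilon_t}2\,x_{A_t}(G_t).\tag{1}$$
*Then $x_{A_t}(G_h)\le2^{-t}\exp(\sum_s\varepsilon_s)$ for all $t\le h$.*

*Proof.* The coalition $A_{t+1}\cup Q_t$ can turn $G_t$ into $G_{t+1}$, so $x_{A_{t+1}}(G_{t+1})$ is at most the left side of (1). By induction, $x_{A_t}(G_t)\le2^{-t}\prod_{s<t}(1+\varepsilon_s)$. The coalition $A_t$ can turn $G_t$ into $G_h$, so $x_{A_t}(G_h)\le x_{A_t}(G_t)$. ∎

To verify (1), we use the inequality
$$a+\varepsilon b\le\frac{1+\varepsilon}2(a+b)\qquad\text{for }a\le b\text{ and }0\le\varepsilon\le1.\tag{2}$$

**Theorem 4.** *Every collusion-proof mechanism on forests has ratio at most $158/\sqrt n$.*

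*Proof.* Let $h$ be maximal with $4^h\le n$. The forest $G_0$ consists of $2^h$ directed paths of $2^h$ agents each, together with isolated agents. Let $A_0$ be the union of the paths.

At step $t<h$, the set $A_t$ consists of $2^{h-t}$ intact paths. Divide them into two equally large groups, and let $A_{t+1}$ be a group of smaller probability in $G_t$. Classify the agents of the other group by their position on their path modulo $(t+1)^2$. Let $Q_t$ be a class of least probability, possibly empty, and delete its out-edges. By (2), condition (1) holds with $\varepsilon_t=(t+1)^{-2}$. Since $e^{\pi^2/6}<6$, Lemma 3 gives $x_{A_t}(G_h)\le6\cdot2^{-t}$.

In $G_h$, the agents of $A_t\setminus A_{t+1}$ have progeny at most $(t+1)^2$, and $A_h$ is an intact path. Hence
$$\mathbb E[p]\le1+6\sum_{t\ge0}\frac{(t+1)^2}{2^t}+6=79,$$
whereas $p^*=2^h>\sqrt n/2$. ∎

In a DAG the two halves can share their followers, so discarding one half need not discard those followers. We obtain this at every step from the standard butterfly network (see [6]).

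**Theorem 5.** *Every collusion-proof mechanism on DAGs has ratio $O(\log^2n\log\log n/n)$. This holds even on the family of DAGs with all in-degrees and out-degrees at most two.*

*Proof.* **The network.** Let $h\ge2$ and $\ell=\lceil1+\ln h\rceil\ge2$. There is a *hub* $(t,v)$ of level $t$ for each $0\le t\le h$ and $v\in\{0,1\}^h$. For $1\le t\le h$, join $(t-1,v)$ to $(t,v')$ whenever $v$ and $v'$ agree outside coordinate $t$. Each connection is a directed path through $\ell$ new *inner agents*, called a *wire* of level $t$. At most two wires enter each hub and at most two leave it.

The number of agents is $(h+1)2^h+2h\ell2^h\le3h\ell2^h$. For large $n$, take $h$ maximal with $3h\ell2^h\le n$, and add isolated agents to obtain $G_0$. Then
$$h\le\log n,\qquad2^h=\Omega\Big(\frac n{\log n\log\log n}\Big).\tag{3}$$

For a binary word $\sigma$ of length $t$, let $A(\sigma)$ consist of the hubs $(s,v)$ such that $s\ge t$ and $v$ begins with $\sigma$, together with the inner agents of the wires leaving them. For $t<h$, this set is the disjoint union of

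- its hubs of level $t$,
- the set $I(\sigma)$ of inner agents of the wires leaving those hubs, and
- the sets $A(\sigma0)$ and $A(\sigma1)$.

Each of these level-$t$ hubs sends one wire into $A(\sigma0)$ and one into $A(\sigma1)$. No other wire enters either set from outside.

**The deviations.** Let $\sigma_0$ be the empty word. At step $t<h$, write $A_t=A(\sigma_t)$ and $I_t=I(\sigma_t)$, and measure all probabilities in $G_t$. Of the sets $A(\sigma_t0)$ and $A(\sigma_t1)$, let $A_{t+1}=A(\sigma_{t+1})$ be one of smaller probability, and call the other $C_t$. Put $\varepsilon_t=1/(\ell(t+1))$. We choose two groups of agents.

1. Classify the inner agents of the wires entering $C_t$ from outside by their position on the wire. Choose a class of least probability. Its probability is at most $x_{I_t}/\ell\le x_{I_t}/2$.
2. Classify the inner agents in $C_t$ by their position on the wire and by the level of the wire modulo $t+1$. Choose a class of least probability, possibly empty. Its probability is at most $\varepsilon_tx_{C_t}$.

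Let $Q_t$ be the union of the two groups, and delete its out-edges to obtain $G_{t+1}$. We call a wire *cut* once it has lost an edge. By (2),
$$x_{A_{t+1}\cup Q_t}\le x_{A_{t+1}}+\varepsilon_tx_{C_t}+\frac{x_{I_t}}2\le\frac{1+\varepsilon_t}2\,x_{A_t}.$$
Since $\sum_{t<h}\varepsilon_t\le(1+\ln h)/\ell\le1$, Lemma 3 gives
$$x_{A_t}(G_h)\le e\,2^{-t}\qquad(0\le t\le h).\tag{4}$$

**The expected progeny in $G_h$.** Set $A_{h+1}=\emptyset$, and let $y$ be a hub in $A_t\setminus A_{t+1}$. We claim that every path of uncut wires ending at $y$ has at most $t$ wires. This is clear if $y$ has level $t$. Otherwise $y\in C_t$. All wires entering $C_t$ are cut, so the path lies in $C_t$. Any $t+1$ consecutive wires there include one whose level is in the chosen residue class, and that wire is cut. This proves the claim.

Consequently at most $2^{t+1}-1$ hubs reach $y$. Counting each with the inner agents of her incoming wires gives $p_y\le(2^{t+1}-1)(1+2\ell)$. An inner agent of a wire leaving $y$ has progeny at most $p_y+\ell$. Thus every agent in $A_t\setminus A_{t+1}$ has progeny at most $2^{t+1}(1+2\ell)\le5\ell2^t$. The isolated agents contribute at most 1, so (4) gives
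$$\mathbb E[p]\le1+5e\ell(h+1).$$

**The optimal progeny in $G_h$.** For $t<h$, each level-$t$ hub of $A_t$ has a wire to a level-$(t+1)$ hub of $A_{t+1}$. Its inner agents lie in $A_t\setminus A_{t+1}$ but not in $Q_t$, so it is never cut. Hence all $2^h$ hubs of level zero reach the single hub in $A_h$, each through a different first wire. This gives $p^*\ge\ell2^h$.

Therefore $R(G_h)=O(h/2^h)$, and (3) completes the proof. ∎

Pair-proofness does not control the total probability of a large set. For pairs we instead follow one candidate through a sequence of cheap bribes.

**Theorem 6.** *Every pair-proof mechanism on forests has ratio $O((\log n/n)^{1/4})$. Every pair-proof mechanism on DAGs has ratio $O((\log n/n)^{1/3})$.*

*Proof.* Let $k\ge2$ and $s=\lceil k(1+2\ln k)\rceil$. Take $k$ *centers*. Into each center lead $k$ disjoint directed paths of $s$ agents, which we call her wires. The first agent of each wire is followed by the last agent of a *feeder*, a directed path of $ks$ agents.

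- In the forest version, each wire has its own feeder. This uses $\Theta(k^4\log k)$ agents.
- In the DAG version, there are only $k$ feeders, and the $a$-th feeder serves the $a$-th wire of every center. This uses $\Theta(k^3\log k)$ agents.

Take $k$ as large as $n$ allows, and add isolated agents. It suffices to find a subgraph with $R\le3/k$.

Choose a center $z$ with $x_z\le1/k$. We cut the wires of all other centers, one at a time. When $m$ of these wires remain uncut, some agent $i$ on them has probability at most $1/(ms)$ in the current graph. Delete her out-edge. By pair-proofness for $\{i,z\}$, this increases $x_z$ by at most $1/(ms)$. At the end,
$$x_z\le\frac1k+\frac1s\sum_{m=1}^{k^2}\frac1m\le\frac2k.$$
In the final graph $p_z>k(k+1)s$, while every other agent has progeny at most $(k+1)s$. Hence $R\le x_z+1/k\le3/k$. ∎

Each of these three proofs uses only subgraphs of one graph fixed in advance. The upper bounds therefore hold even if the planner knows the order in which the agents joined the network.

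### 4.2 Open Questions

**Pairs on DAGs.** Theorems 3 and 6 show that DAGs are strictly harder than forests for pairs as well. Our only guarantee in this case is that of Theorem 1. The proof of Lemma 2 uses unique paths and the fact that an agent who adds an edge had none before. Does some pair-proof mechanism on DAGs have ratio $n^{-1/3-o(1)}$?

**Logarithmic factors.** Theorems 1 and 5 differ by a factor of $O(\log n\log\log n)$. In the final graph of Theorem 5, the best agent is reached by only a $\Theta(1/\log n)$ fraction of the agents. We do not know whether a mechanism can exploit this or a better construction can avoid it.

## 5 Conclusion

When agents can only hide edges, a constant fraction of the optimal progeny can be guaranteed against all coalitions, provided that they cannot make side payments. With side payments, the best ratio on forests falls to $n^{-1/4+o(1)}$ against pairs and to $\Theta(n^{-1/2})$ against arbitrary coalitions. On DAGs, arbitrary coalitions leave only a polylogarithmic advantage over ignoring the reports. Beyond the questions above, it would be useful to know how the best ratio depends on the coalition size between these two extremes.
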